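# Random Reweighting Restores the Parametric Scaling Law of Tuning Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction loses its coverage guarantee when the calibration set is also used to tune the score. Zeng et al. (2025) call this loss the tuning bias and propose a scaling law: with $d$ parameters and $n$ points, it is $O(\sqrt{d/n})$. We show that the law is false for exact tuning. Ordinary temperature scaling, with one parameter, can drive coverage arbitrarily close to zero. We then show that the law holds for **every convex tuning loss and every measurable score** once the terms of the loss receive independent exponential weights. Under exchangeability alone, the miscoverage is at most $(\sqrt\alpha+\sqrt{6d/(n+1)})^2$, and the leading bias term is sharp up to a constant. This follows from a stability theorem for convex optimization: on any dataset, the squared Hellinger distances between the reweighted minimizer and its leave-one-out versions sum to at most $6d$. For independent data, weights within $1\pm\eta$ already suffice, at the cost of a factor $\sqrt{\log(n/\eta)}$.

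## 1 Introduction

Conformal prediction turns a score function into prediction sets with finite-sample coverage (Vovk et al., 2005). In practice the score is tuned first, for example by temperature or vector scaling (Guo et al., 2017). The guarantee then requires separate data for tuning and calibration, which is costly when labels are scarce.

Zeng et al. (2025) studied what happens when one dataset serves both purposes. Their experiments show little loss of coverage when few parameters are tuned. Their Proposition 4.6 explains this by a bound $C\sqrt{(d+1)/n}$ for every parameter space in $\mathbb R^d$. Its proof uses the claim that continuity in $d$ parameters bounds the VC dimension by $d+1$, which is false. Valid uniform convergence bounds depend on the score family (Bai et al., 2022; Yang and Kuchibhotla, 2024). This leaves the basic question open: *can the number of tuned parameters alone certify that data reuse is safe?*

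In this work, we answer the question for tuning by a convex loss. The answer is no for the exact minimizer, and yes for the minimizer of a randomly reweighted loss. The reweighting is the Bayesian bootstrap (Rubin, 1981; Newton and Raftery, 1994). It needs one fit, keeps every point for calibration, and has no noise scale to choose. Our contributions are as follows.

- We prove that likelihood-tuned temperature scaling can lose almost all coverage (Theorem 3.1).
- We prove that reweighted convex minimization is stable in Hellinger distance on every dataset. No smoothness, boundedness or curvature is assumed, and the bound adds over adaptive stages (Theorem 4.2).
- We deduce the scaling law for arbitrary scores, with explicit constants and no logarithm, and show that vector scaling attains its rate (Theorem 4.3, Proposition 4.5).
- We show that even a polynomially small reweighting gives the law up to a logarithm (Theorem 4.6).

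## 2 Background

**Conformal prediction.** Let $Z_i=(X_i,Y_i)$, $i\le n$, be calibration points and $Z_{n+1}$ a test point. Any randomness used by the score is included in $X_i$. Given a score $S^\lambda$, let $\hat t$ be the $q$-th smallest calibration score, where $q=\lceil(n+1)(1-\alpha)\rceil$, with $\hat t=\infty$ if $q>n$. The prediction set is
$$\mathcal C(x)=\{y:S^\lambda(x,y)\le\hat t\}.$$
We say that *ties are broken at random* if equal scores are ordered by independent uniform variables that the tuner does not see. In that case, exchangeable data and an independently tuned $\lambda$ give miscoverage exactly
$$\alpha_n=\lfloor\alpha(n+1)\rfloor/(n+1).$$

For class probabilities $p$, two standard scores are THR, $1-p_y$ (Sadinle et al., 2019), and APS, $\sum_{j:p_j>p_y}p_j+Up_y$ with $U$ uniform on $[0,1]$ (Romano et al., 2020).

**Parameter tuning.** Exact tuning chooses $\hat\lambda$ to minimize $\sum_{i\le n}\ell(\lambda,Z_i)$, and then calibrates $S^{\hat\lambda}$ on the same points. In temperature, vector and matrix scaling, the logits are linear in $\lambda$ and $\ell$ is the negative log-likelihood (NLL), which is convex. For temperature scaling, $\lambda$ denotes the inverse temperature.

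**Definition 2.1 (Tuning bias; Zeng et al., 2025).** Put $\mathrm{CovGap}(\mathcal C)=|\mathbb P(Y_{n+1}\notin\mathcal C(X_{n+1}))-\alpha|$. Then
$$\mathrm{TuningBias}(\mathcal C)=\mathrm{CovGap}(\mathcal C)-\mathrm{CovGap}(\mathcal C_{\text{hold-out}}),$$
where $\mathcal C_{\text{hold-out}}$ is tuned on independent data.

All scores and losses are assumed jointly measurable.

## 3 Failure of the Law under Exact Tuning

Temperature scaling seems the safest case. It has one parameter, preserves the order of the classes, and minimizes a smooth, strictly convex loss.

**Theorem 3.1.** *Let $L>n$ and $K\ge2\binom{n+L}{n}+1$. There are a distribution and a $K$-class classifier with logits in $[-1,1]$ for which the following holds. If the temperature is tuned by exact NLL minimization on $n$ i.i.d. calibration points, the THR prediction set has coverage at most $n/L$ for every $\alpha\ge1/(n+1)$.*

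The proof is in Appendix B. The hold-out gap is at most $\alpha$, so the tuning bias here is at least $1-2\alpha-n/L$. This contradicts Proposition 4.6 of Zeng et al. (2025). It does not affect their bound for finite parameter spaces.

**Intuitive explanation.** Each input in the construction moves the fitted temperature on its own scale. The digits of the temperature therefore record which inputs were observed, and the score reads those digits. Random weights should erase this record. The difficulty is to prove that they do so for every loss, including losses that act on many scales at once.

## 4 Theoretical Results

### 4.1 Problem Formulation

A *convex loss* on a compact convex set $\Lambda\subset\mathbb R^d$ is a family of lower semicontinuous convex functions $\ell(\cdot,z):\Lambda\to(-\infty,\infty]$, any finitely many of which are finite at a common point. Compactness only ensures that minimizers exist, and no bound depends on the diameter of $\Lambda$. Among several minimizers, we take the one of least Euclidean norm.

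**Definition 4.1 (Reweighted tuning).** Draw independent $\mathrm{Exp}(1)$ weights $W_i$, independent of the data, and set
$$\hat\lambda=\arg\min_{\lambda\in\Lambda}\sum_iW_i\,\ell(\lambda,Z_i).\tag{1}$$
More generally, allow a fixed number of stages of the form (1), each with fresh weights. The loss at stage $s$ is convex in its own parameter $\lambda_s\in\mathbb R^{d_s}$ and may depend arbitrarily on earlier outputs. Then $\hat\lambda$ lists all the outputs, and $d=\sum_sd_s$.

The calibration step is unchanged and uses no weights.

### 4.2 Tuning Bias under Exponential Weights

Write $\mathsf h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2\in[0,2]$ for the squared Hellinger distance.

**Theorem 4.2 (Stability).** *Fix any points $z_1,\dots,z_N$ with $N\ge2$. Let $\mu$ be the law of the output of reweighted tuning on these points, and let $\mu_i^-$ be its law when $z_i$ is deleted. Then*
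$$\sum_{i=1}^N\mathsf h^2(\mu,\mu_i^-)\le6d.$$

The proof is in Appendix C. If the losses take only the values $0$ and $\infty$, the weights play no role. The theorem then reduces, up to a factor 3, to the fact that a convex program has at most $d$ support constraints (Calafiore and Campi, 2005). That case also shows that the constant 6 cannot be lowered below 2.

Hellinger distance controls every function of $\hat\lambda$, so the score needs no regularity.

**Theorem 4.3 (Parametric scaling law).** *Let $Z_1,\dots,Z_{n+1}$ be exchangeable, and obtain $\hat\lambda$ by reweighted tuning on the calibration set. Put $\rho=\sqrt{6d/(n+1)}$. For every score family,*
$$\mathbb P(Y_{n+1}\notin\mathcal C(X_{n+1}))\le(\sqrt\alpha+\rho)^2.$$
*If ties are broken at random, then also*
$$|\mathrm{TuningBias}(\mathcal C)|\le2\sqrt{\frac{6\alpha d}{n+1}}+\frac{6d}{n+1}.$$

For independent data, the rate $\sqrt{d/n}$ extends to the realized coverage and to every other bounded evaluation of the tuned model.

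**Corollary 4.4.** *Let the data be i.i.d. with law $P$, let $n\ge2$, and let $P_n$ be the empirical law of the calibration set. Under reweighted tuning, every measurable $\varphi(\lambda,z)\in[0,1]$ satisfies*
$$\mathbb E\big[(P_n\varphi(\hat\lambda,\cdot)-P\varphi(\hat\lambda,\cdot))^2\big]\le36d/n.$$
*In particular, the coverage conditional on the calibration set and the weights falls below $1-\alpha-\varepsilon$ with probability at most $36d/(n\varepsilon^2)$.*

Both results are proved in Appendix D.

**Application to confidence calibration.** Theorem 4.3 applies with $d=1$ to temperature scaling, $d=2K$ to vector scaling, and $d=K^2+K$ to matrix scaling. For example, take temperature scaling with $n=10^4$ and $\alpha=0.1$. Coverage is at least $88.3\%$ for every classifier, score and number of classes. For vector scaling, the rate is attained.

**Proposition 4.5 (Sharpness).** *Let $d$ be even and $\alpha<1/3$. Consider vector scaling of constant logits on $d+1$ classes, which amounts to fitting a probability vector in the $d$-dimensional simplex by NLL. There is a distribution for which reweighted tuning with APS satisfies*
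$$\lim_{n\to\infty}\sqrt n\,\big[\mathbb P(Y_{n+1}\notin\mathcal C(X_{n+1}))-\alpha\big]\ge\frac{\sqrt{\alpha d}}{2\sqrt\pi}.$$

The proof is in Appendix E.

**Application to nonconvex fine-tuning.** A projected gradient step of size $\gamma$ on a weighted average loss minimizes
$$\sum_iW_i\Big[\langle\nabla\ell(\lambda_{s-1},Z_i),\lambda\rangle+\frac{\|\lambda-\lambda_{s-1}\|^2}{2\gamma}\Big].$$
This is a convex stage even when $\ell$ is not convex. Hence $J$ steps on $p$ parameters, with fresh weights at each step, obey Theorem 4.3 with $d=Jp$.

### 4.3 Tuning Bias under Nearly Equal Weights

Exponential weights change the fit noticeably. Much smaller perturbations already remove the failure in Theorem 3.1.

**Theorem 4.6.** *Let the data be i.i.d., and run one stage of (1) with independent weights uniform on $[1-\eta,1+\eta]$, where $0<\eta\le1/2$. Let $F^\lambda$ and $F_n^\lambda$ be the population and empirical distribution functions of any score $S^\lambda$. With probability at least $1-\delta$,*
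$$\sup_t|F_n^{\hat\lambda}(t)-F^{\hat\lambda}(t)|\le\frac{3d+1}{n}+\sqrt{\frac{12d\log(6n)+d\log(1/\eta)+\log(2/\delta)}{2n}}.$$
*On this event, the realized coverage is at least $1-\alpha$ minus the right side, simultaneously for all $\alpha$.*

The proof is in Appendix F. For a nonnegative loss, the unweighted empirical loss of this $\hat\lambda$ is within a factor $(1+\eta)/(1-\eta)$ of the minimum. Thus $\eta=n^{-10}$ leaves the objective essentially optimal and gives undercoverage $O(\sqrt{d\log n/n})$.

## 5 Discussion of Potential Solutions

**Correcting the level.** When $\rho<\sqrt\alpha$, calibrate at level $(\sqrt\alpha-\rho)^2$. By Theorem 4.3, coverage is then at least $1-\alpha$, without a hold-out set or any refitting at test time.

**Averaging several fits.** In regular models, one exponentially reweighted fit has twice the asymptotic variance of the exact minimizer (see Jin et al., 2001). Averaging $J$ fits reduces this factor to $1+1/J$. The fits are stages in Definition 4.1, so Theorem 4.3 holds with $d$ replaced by $Jd$.

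**What cannot be dropped.** In both examples below, $Z$ is uniform on $L$ points, $d=1$, and coverage is at most $n/L$ whenever $q\le n$.

- *Convexity of each stage.* Choose distinct numbers $\lambda_A$ for the $n$-element subsets $A$ of the support. Use $\prod_{A\ni z}(\lambda-\lambda_A)^2$ as both loss and score. For any positive weights, a minimizer is some $\lambda_A$ with $A$ containing the sample. The threshold is zero, so only $A$ is covered.
- *Dependence on $\eta$.* Take squared loss on the support $\{(n+1)^{-l}:1\le l\le L\}$, with $\eta\le(n+1)^{-L}/5$. Then $|n\hat\lambda-\sum_iZ_i|\le2\eta$, so rounding recovers $\sum_iZ_i$. Its digits in base $n+1$ are the sample counts. Let the score indicate a zero count.

Thus, for $d=1$, $\log(1/\eta)=o(n)$ is always safe, while $\log(1/\eta)$ of order $n\log n$ can destroy coverage.

## 6 Related Works

**Conformal prediction.** The closest results are the uniform convergence bounds of Bai et al. (2022), Yang and Kuchibhotla (2024) and Zeng et al. (2025). They require independent data and a score family of low capacity. For vector scaling with THR, the general VC bound of Karpinski and Macintyre (1997) is of order $K^4$, whereas Theorem 4.3 involves $2K$. Liang et al. (2024) obtain validity after selection from finitely many models by including the test point in the selection. Barber et al. (2021) analyze in-sample calibration under an assumed stability condition. Calafiore (2026) connects conformal prediction with scenario optimization.

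**Learnability and stability.** Bounds that depend only on dimension are known for convex constraints (Calafiore and Campi, 2005). Their generalization, stable compression, requires the output to be determined by a few points (Bousquet et al., 2020; Hanneke and Kontorovich, 2021). A minimizer of a sum generally depends on all the points. Results on convex empirical risk minimization, such as Carmon et al. (2024), concern the optimized Lipschitz loss itself.

Theorem 4.2 is a Hellinger form of the average leave-one-out stability of Feldman and Steinke (2018), who achieve it for statistical queries by adding Gaussian noise. Soloff et al. (2024) show that bagging stabilizes a fixed bounded prediction of any algorithm. Coverage needs a different test function for each deleted point, which that result does not supply. To our knowledge, Theorem 4.2 is new.

The proofs use several known ideas:

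- The change of variables in Lemma A.2 is of the kind used by Skovgaard (1990) and Chaudhuri et al. (2011).
- The geometric step in Lemma A.3 is an exponential analogue of cone-volume bounds for centered polytopes (Henk and Linke, 2014).
- Corollary 4.4 adapts the second-moment argument of stability theory (Bousquet and Elisseeff, 2002).
- Appendix F ends with the compression argument of Littlestone and Warmuth (1986).

## 7 Conclusion

The number of parameters does not control the tuning bias of exact minimization, even for temperature scaling. After random reweighting, it controls the bias for every convex loss and every score, at the rate $\sqrt{\alpha d/n}+d/n$.

**Limitation.** The bounds are worst-case, and the bias on a particular distribution may be much smaller. The counterexample uses exponentially many classes and very high precision. For nonconvex fine-tuning, the bound grows with the number of steps. We do not know whether the $\log n$ in Theorem 4.6 is necessary.

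## Appendix A. Useful Lemmas

Let $f_1,\dots,f_N$ be the losses of one stage at fixed data points, extended by $+\infty$ outside $\Lambda$. For a nonempty index set $B$ and positive weights $w$, write $\theta_B(w)$ for the least-norm minimizer of $\sum_{i\in B}w_if_i$.

A *smooth system* consists of $N$ smooth, strongly convex functions on $\mathbb R^d$, together with $d$ linear functions $f_{N+j}(\theta)=\theta_j/k$ for some $k>0$. We write $g_i=\nabla f_i$ and $H_i=\nabla^2f_i$. A set $B\subset[N+d]$ is *admissible* if it meets $[N]$.

**Lemma A.1 (Smoothing).** *There are smooth systems indexed by $(\epsilon,k)$ such that, for every admissible $B$ and positive $w$,*
$$\lim_{\epsilon\downarrow0}\lim_{k\to\infty}\theta_B^{\epsilon,k}(w)=\theta_{B\cap[N]}(w).$$

*Proof.* Write $f_i=\sup_{j\ge1}a_{ij}$ with $a_{ij}$ affine, and set
$$f_i^{\epsilon,k}=\frac1k\log\Big(\frac1k\sum_{j\le k}e^{ka_{ij}}\Big)+\epsilon\|\cdot\|^2.$$
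The first term lies between $\max_{j\le k}a_{ij}-(\log k)/k$ and $f_i$.

Fix $\epsilon$, and let $\Phi=\sum_{i\in B\cap[N]}w_i(f_i+\epsilon\|\cdot\|^2)$. The smoothed objectives have a common coercive lower bound, and their minimum values have limit superior at most $\min\Phi$. Their minimizers are therefore bounded. Every limit point $\bar\theta$ satisfies, for each $J$,
$$\sum_{i\in B\cap[N]}w_i\Big(\max_{j\le J}a_{ij}(\bar\theta)+\epsilon\|\bar\theta\|^2\Big)\le\min\Phi.$$
Letting $J\to\infty$ shows that $\bar\theta$ is the unique minimizer $\theta^\epsilon$ of $\Phi$.

Comparison with $\theta_{B\cap[N]}(w)$ gives $\|\theta^\epsilon\|\le\|\theta_{B\cap[N]}(w)\|$. By lower semicontinuity, every limit point as $\epsilon\downarrow0$ minimizes the original objective. It is therefore the least-norm minimizer. ∎

Under random weights, the corresponding laws converge weakly. Linear inequalities between measures pass through both limits.

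**Lemma A.2 (Density of the minimizer).** *In a smooth system, let $B$ be admissible and $T\subset B$ with $|T|=d$. Let $G_T(\theta)$ have columns $g_i(\theta)$, $i\in T$. Suppose the weights have a density $\omega$ supported in $[0,\infty)^B$. On $\Omega_T=\{\det G_T\ne0\}$, the law of $\theta_B$ has density*
$$\frac1{|\det G_T(\theta)|}\int\omega(w)\det\Big(\sum_{i\in B}w_iH_i(\theta)\Big)\,dw_{B\setminus T},$$
*where $w_T$ is determined by $\sum_{i\in B}w_ig_i(\theta)=0$.*

*Proof.* Fix positive $w_{B\setminus T}$. The last equation defines a smooth map $\theta\mapsto w_T$ on $\Omega_T$, with derivative $-G_T^{-1}\sum_iw_iH_i$. For positive $w_T$, the objective is strongly convex, so its only critical point is its minimizer. Hence $w_T$ has exactly one preimage if $\theta_B(w)\in\Omega_T$, and none otherwise. Apply the area formula and integrate over $w_{B\setminus T}$. ∎

Write each $H_i$ as a sum of rank-one positive semidefinite matrices. The Cauchy–Binet formula then gives
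$$\det\Big(\sum_{i\le N}w_iH_i\Big)=\sum_{|\kappa|=d}c_\kappa w^\kappa,\qquad c_\kappa\ge0,\tag{2}$$
where $\kappa$ ranges over multi-indices.

**Lemma A.3 (Cone inequality).** *Let $v_1,\dots,v_d$ be linear forms on $\mathbb R^N$, and let $|\kappa|=d$. Put $Q=\{w\ge0:v_j(w)\ge0\text{ for all }j\}$ and $\sigma=\sum_iw_i+\sum_jv_j$. Define*
$$A=\int_Qw^\kappa e^{-\sigma}dw,\qquad A_i^+=\int_Qw_iw^\kappa e^{-\sigma}dw,\qquad A_i^-=\int_{Q\cap\{w_i=0\}}w^\kappa e^{-\sigma}dw_{-i}.$$
*If $A>0$, then*
$$\sum_{i=1}^N\min\{1,A_i^-A_i^+/A^2\}\ge N-2d.$$

*Proof.* **Lifting.** Replace each $w_i$ by $\kappa_i+1$ nonnegative variables with sum $w_i$. Summation maps Lebesgue measure on $[0,\infty)^D$, where $D=N+d$, to $w^\kappa dw/\kappa!$. The preimage $\tilde Q$ of $Q$ is a cone of positive volume. It is defined by $D+d$ linear inequalities $s_j\ge0$, given by the $D$ coordinates and the $d$ forms $v_j$.

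Let $X$ have density proportional to $e^{-\sigma}$ on $\tilde Q$, and put $\bar x=\mathbb EX\in\tilde Q$. By homogeneity, $\sigma(X)$ has the Gamma$(D)$ law, so $\sigma(\bar x)=D$.

**Each constraint contributes at most one.** Define
$$b_j=\lim_{t\downarrow0}t^{-1}\,\mathbb P\big(s_j(X)<t\,s_j(\bar x)\big).$$
If $s_j\equiv0$, then $b_j=0$. Otherwise, $Y=s_j(X)/s_j(\bar x)$ is nonnegative and has mean one. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $Y$ has a log-concave density, and $t\mapsto-\log\mathbb P(Y\ge t)$ is convex. This function vanishes at zero, and its right derivative there exists and equals $b_j$. So $\mathbb P(Y\ge t)\le e^{-b_jt}$, and integration gives $b_j\le1$.

**The contributions sum to at least $D$.** The translate
$$\tilde Q+t\bar x=\{x:s_j(x)\ge t\,s_j(\bar x)\text{ for all }j\}$$
lies in $\tilde Q$ and has probability $e^{-tD}$. A union bound gives
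$$1-e^{-tD}\le\sum_j\mathbb P\big(s_j(X)<t\,s_j(\bar x)\big).$$
Dividing by $t$ and letting $t\downarrow0$ gives $\sum_jb_j\ge D$.

**Returning to $w$.** The split coordinates number $\sum_{\kappa_i>0}(\kappa_i+1)\le2d$. Discarding them and the $d$ forms $v_j$ leaves
$$\sum_{i:\kappa_i=0}b_i\ge D-3d=N-2d.$$
For such $i$, the coordinate $w_i$ has mean $A_i^+/A$. Its density at $x$ is $A^{-1}\int_{Q\cap\{w_i=x\}}w^\kappa e^{-\sigma}dw_{-i}$. The cone $Q$ is closed, and the integrand is dominated by $w^\kappa e^{-\sum_{l\ne i}w_l}$. By the reverse Fatou lemma, the density has limit superior at most $A_i^-/A$ as $x\downarrow0$. Thus $b_i\le\min\{1,A_i^-A_i^+/A^2\}$. ∎

**Lemma A.4 (Deleting and doubling a point).** *Consider one stage with exponential weights and $N\ge2$. Let $\mu$ and $\mu_i^-$ be as in Theorem 4.2. Let $\mu_i^+$ be the law of the minimizer when $W_i$ instead has density $we^{-w}$. Let $r_i$ be the $\mu$-density of the absolutely continuous part of $\mu_i^-$, and let $m_i=d\mu_i^+/d\mu$. Then, $\mu$-almost everywhere,*
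$$\sum_{i=1}^N\min\{1,\sqrt{r_im_i}\}\ge N-2d.$$

*Proof.* We construct measures $\gamma_i\ge0$ such that
$$\gamma_i\le\mu,\qquad\sum_i\gamma_i\ge(N-2d)\mu,\qquad2\gamma_i\le a\mu_i^-+a^{-1}\mu_i^+\quad\text{for all }a>0.\tag{3}$$

First take a smooth system, and give its $d$ linear functions exponential weights too. Apply Lemma A.2 with $T=\{N+1,\dots,N+d\}$, so that $G_T=I/k$. For fixed $\theta$, the coordinates of $w_T=-k\sum_{i\le N}w_ig_i(\theta)$ are linear forms $v_j(w)$. By (2), the densities of $\mu$ and $\mu_i^\pm$ are
$$k^d\sum_\kappa c_\kappa A_\kappa\qquad\text{and}\qquad k^d\sum_\kappa c_\kappa A_{\kappa,i}^\pm,$$
with the integrals of Lemma A.3.

Put $u_{\kappa,i}=\min\{1,A_{\kappa,i}^-A_{\kappa,i}^+/A_\kappa^2\}$, or zero if $A_\kappa=0$. Let $\gamma_i$ have density $k^d\sum_\kappa c_\kappa A_\kappa u_{\kappa,i}$. The first inequality in (3) is immediate, and the second is Lemma A.3. The third follows from
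$$2A_\kappa u_{\kappa,i}\le2\sqrt{A_{\kappa,i}^-A_{\kappa,i}^+}\le aA_{\kappa,i}^-+a^{-1}A_{\kappa,i}^+.$$

For general losses, apply Lemma A.1. At each limit, the measures $\gamma_i\le\mu$ are tight, so they converge along a subsequence and (3) is preserved.

Finally, take $\mu$-densities in (3) and optimize over rational $a$. This gives $d\gamma_i/d\mu\le\min\{1,\sqrt{r_im_i}\}$. Summing over $i$ proves the claim. ∎

## Appendix B. Proof of Theorem 3.1

The input is uniform on $[L]$, and the label is always a fixed class with logit $0$. If the other logits are $\tau\in(-1,1)^{K-1}$, the loss is
$$\ell(\lambda;\tau)=\log G(\lambda;\tau),\qquad G(\lambda;\tau)=1+\sum_je^{\lambda\tau_j}.$$
THR is a strictly increasing function of this loss. Choose $\tau^0$ with distinct entries and $\sum_j\tau_j^0e^{\tau_j^0}=0$. Then $\ell_0=\ell(\cdot;\tau^0)$ is strictly convex and has minimizer $1$.

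Initially all inputs have logits $\tau^0$. We perturb them one at a time, writing $\ell_x$ for the loss of input $x$. After step $l$, the following will hold for every sample of size $n$:

> The minimizer $\hat\lambda$ lies in $(1/2,2)$. For each $x\le l$, the difference $\ell_x(\hat\lambda)-\ell_0(\hat\lambda)$ is negative if $x$ is in the sample and positive otherwise.

There are finitely many samples, and the minimizers depend continuously on the logits. So this property survives all sufficiently small later perturbations.

Suppose it holds after step $l-1$. The minimizer depends only on the counts of the first $l-1$ inputs. The set $B$ of its possible values therefore has $|B|\le\binom{n+L}{n}$.

Consider the map $\tau\mapsto(G(\lambda;\tau),\partial_\lambda G(\lambda;\tau))_{\lambda\in B}$. Its Jacobian at $\tau^0$ is row-equivalent to the matrix with rows $(e^{\lambda\tau_j^0})_j$ and $(\tau_j^0e^{\lambda\tau_j^0})_j$. By Rolle's theorem and induction, a nontrivial function $\sum_{\lambda\in B}(a_\lambda+b_\lambda t)e^{\lambda t}$ has at most $2|B|-1$ real zeros. Since $K-1\ge2|B|$, the Jacobian has full row rank.

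By the implicit function theorem, there is $\tau$ arbitrarily close to $\tau^0$ such that $h=\ell(\cdot;\tau)-\ell_0$ satisfies $h=0$ and $h'\ne0$ on $B$. Give these logits to input $l$.

Take a sample containing input $l$ exactly $c$ times. Let $F$ be its previous objective, with minimizer $\lambda_0\in B$. Let $\lambda_1$ minimize the new objective $F+ch$.

- If $c=0$, then $\lambda_1=\lambda_0$ and $h(\lambda_1)=0$.
- If $c>0$, the new objective has nonzero derivative at $\lambda_0$. Hence $F(\lambda_1)+ch(\lambda_1)<F(\lambda_0)\le F(\lambda_1)$, so $h(\lambda_1)<0$.

Now increase one coordinate of $\tau$ slightly. This makes $h(\lambda_1)$ positive when $c=0$ and preserves all the strict inequalities. The induction step is complete.

After step $L$, every unobserved input has a larger score than every calibration point. If $\alpha\ge1/(n+1)$, the threshold is a calibration score. So at most $n$ of the $L$ inputs are covered. ∎

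## Appendix C. Proof of Theorem 4.2

Given the outputs of the earlier stages, apply Lemma A.4 to stage $s$. Choose jointly measurable versions $r_{i,s}$ and $m_{i,s}$ of the densities, which is possible for probability kernels on Euclidean spaces. Put
$$u_{i,s}=\min\{1,\sqrt{r_{i,s}m_{i,s}}\},\quad R_i=\prod_sr_{i,s},\quad M_i=\prod_sm_{i,s},\quad U_i=\prod_su_{i,s}.$$
Integrating stage by stage gives $R_i\,d\mu\le d\mu_i^-$ and $\mathbb E_\mu M_i=1$. Since $u_{i,s}\in[0,1]$,
$$\sum_i(1-U_i)\le\sum_s\sum_i(1-u_{i,s})\le2\sum_sd_s=2d.$$
By the inequality of arithmetic and geometric means,
$$2\sqrt{R_i}+M_i\ge3(R_iM_i)^{1/3}\ge3U_i^{2/3}\ge3U_i.$$
Therefore
$$\mathsf h^2(\mu,\mu_i^-)\le2-2\,\mathbb E_\mu\sqrt{R_i}\le3\,\mathbb E_\mu(1-U_i).$$
Summing over $i$ gives $6d$. ∎

## Appendix D. Proof of Theorem 4.3 and Corollary 4.4

Draw $Z_1,\dots,Z_N$ and an independent uniform index $I\in[N]$. Under the law $\mathsf P$, tune $\lambda$ on all $N$ points. Under $\mathsf Q$, tune it without $Z_I$. Theorem 4.2 gives $\mathsf h^2(\mathsf P,\mathsf Q)\le\rho^2$, with $\rho^2=6d/N$.

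Let $X$ be a function of $(Z_1,\dots,Z_N,I,\lambda)$ with $|X|\le1$. The triangle and Cauchy–Schwarz inequalities give, for the $L^2$ norms,
$$\big|\|X\|_{\mathsf P}-\|X\|_{\mathsf Q}\big|\le\rho,\qquad|\mathbb E_{\mathsf P}X-\mathbb E_{\mathsf Q}X|\le\rho\big(\|X\|_{\mathsf P}+\|X\|_{\mathsf Q}\big).\tag{4}$$

**Theorem 4.3.** Take $N=n+1$. Let $E$ be the event that at least $q$ of the scores $S^\lambda(Z_j)$ are strictly smaller than $S^\lambda(Z_I)$. By exchangeability, $\mathsf Q(E)$ is the miscoverage.

For any data and any $\lambda$, at most $N-q$ indices have this property, and exactly $N-q$ do when ties are broken. Under $\mathsf P$, the index $I$ is independent of the data and $\lambda$. Thus $\mathsf P(E)\le\alpha_n\le\alpha$, and $\mathsf P(E)=\alpha_n$ when ties are broken.

Applying (4) to $\mathbf 1_E$ gives $|\sqrt{\mathsf Q(E)}-\sqrt{\mathsf P(E)}|\le\rho$, which proves the first claim. When ties are broken,
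$$|\mathrm{TuningBias}(\mathcal C)|\le|\mathsf Q(E)-\alpha_n|\le\rho(2\sqrt\alpha+\rho).$$

**Corollary 4.4.** Take $N=n$. Put $\psi_i=\varphi(\lambda,Z_i)-P\varphi(\lambda,\cdot)$, $\Delta=n^{-1}\sum_i\psi_i$ and $s=\|\Delta\|_{\mathsf P}$. Then $\mathbb E_{\mathsf P}[\Delta\psi_I]=s^2$.

Under $\mathsf Q$, given $I$, the point $Z_I$ is independent of $\lambda$ and the other points. Hence
$$\mathbb E_{\mathsf Q}[\Delta\psi_I]=\mathbb E_{\mathsf Q}[\psi_I^2]/n\le1/(4n)\le\rho^2/24.$$
Since $|\psi_I|\le1$, (4) gives $s^2\le\rho^2/24+\rho(2s+\rho)$. So $s\le(1+7/\sqrt{24})\rho\le6\sqrt{d/n}$.

For the coverage claim, let $F^\lambda$ be the distribution function of $S^\lambda(Z)$, and take
$$\varphi(\lambda,z)=\mathbf 1\{F^\lambda(S^\lambda(z))<1-\alpha-\varepsilon\},$$
where we may assume $\varepsilon<1-\alpha$. Then $P\varphi(\lambda,\cdot)\le1-\alpha-\varepsilon$. If $F^{\hat\lambda}(\hat t)<1-\alpha-\varepsilon$, then $P_n\varphi(\hat\lambda,\cdot)\ge1-\alpha$. Markov's inequality finishes the proof. ∎

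## Appendix E. Proof of Proposition 4.5

Let the label have probabilities $p_0=1-2\alpha$ and $p_y=2\alpha/d$ for $1\le y\le d$. Then $p_0$ is the largest. Let $N_y$ be the count and $V_y$ the total weight of class $y$. The fitted probabilities are proportional to $V_y$.

Outside an event of exponentially small probability, all classes are observed and the $V_y$ are distinct. APS then orders the points by decreasing $V_y$, and within each class by the uniform variable $U$.

The threshold is the $k$-th largest score, where $k=\lfloor\alpha(n+1)\rfloor$. Let $y^*$ be its class, and let $N'$ be the total count of the classes of smaller weight. Given the calibration labels and weights, let $e_y$ be the miscoverage within class $y$. Then $e_y=1$ for the classes of smaller weight and $e_y=0$ for those of larger weight. The mean of a uniform order statistic gives
$$e_{y^*}=\frac{k-N'}{N_{y^*}+1}.$$
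Thus $\sum_yN_ye_y=k-e_{y^*}$, and
$$\mathbb P(Y_{n+1}\notin\mathcal C(X_{n+1}))-\alpha=\mathbb E\sum_ye_y(p_y-N_y/n)+O(1/n).\tag{5}$$

By the central limit theorem, jointly over $y\ge1$,
$$\frac{N_y-np_y}{\sqrt{np_y}}\Rightarrow\xi_y-\chi,\qquad\frac{V_y-N_y}{\sqrt{np_y}}\Rightarrow\zeta_y.$$
Here the $\xi_y$ and $\zeta_y$ are independent standard normals, and $\chi$ is a centered normal variable common to all $y$.

Since $k/n\to\alpha=(d/2)p_1$, the vector $e$ converges jointly to the indicator of the $d/2$ classes $y\ge1$ with the smallest $\xi_y+\zeta_y$. This indicator has constant sum, so $\chi$ contributes nothing in expectation. Also, $\mathbb E[\xi_y\mid\xi_y+\zeta_y]=(\xi_y+\zeta_y)/2$.

The terms of (5), multiplied by $\sqrt n$, are bounded in $L^2$, so their expectations converge. The limit is $\sqrt{\alpha/d}\,M$, where $M$ is the expected sum of the $d/2$ largest of $d$ independent standard normals. Pairing the normals and taking the larger of each pair gives $M\ge d/(2\sqrt\pi)$. ∎

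## Appendix F. Proof of Theorem 4.6

Assume $3d+1<n$, since otherwise the bound is trivial. Fix the data, and let $\mu$ be the law of $\hat\lambda$. Let $\nu_B$ be the law of the minimizer computed from the indices in $B$ with exponential weights. Let $\mathcal B$ be the family of admissible $B\subset[n+d]$ with $|B|\le3d+1$, so $|\mathcal B|\le(2n)^{4d}$. We first prove
$$\mu\le(6n)^{8d}\eta^{-d}\sum_{B\in\mathcal B}\nu_{B\cap[n]}.\tag{6}$$
By Lemma A.1, it suffices to prove this in a smooth system, with $\nu_B$ on the right and with all $n+d$ weights uniform under $\mu$. We compare the densities of Lemma A.2 at a point $\theta$.

**Upper bound for $\mu$.** Choose $T$ to maximize $|\det G_T(\theta)|$. The maximum is positive because of the linear functions. By Cramer's rule, every entry of $G_T^{-1}g_i$ lies in $[-1,1]$.

The sum (2) has at most $n^d$ terms. Let $I\subset[n]$ be the support of a multi-index with the largest coefficient. Then $1\le|I|\le d$ and $\det\sum_iH_i\le n^d\det\sum_{i\in I}H_i$. Put
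$$\Gamma=\det\Big(\sum_{i\in I}H_i\Big)\Big/|\det G_T|.$$
All weights are at most 2, so Lemma A.2 bounds the density of $\mu$ by $(2\eta)^{-d}2^dn^d\Gamma=(n/\eta)^d\Gamma$.

**Lower bound for some $\nu_B$.** If the density of $\mu$ is positive, some $w^*\in[1-\eta,1+\eta]^{n+d}$ satisfies $\sum_iw_i^*g_i=0$. By Carathéodory's theorem, the weight outside $T\cup I$ can be moved onto at most $d+1$ of those indices, preserving both this equation and the total weight. Let $B\in\mathcal B$ consist of these indices and $T\cup I$.

Divide the resulting weights by $2n$. They now sum to at most $3/2$ and are at least $1/(4n)$ on $T\cup I$. Increase each of the at most $3d$ weights in $B\setminus T$ by any amount in $[0,1/(24dn)]$, and solve again for $w_T$. Each coordinate of $w_T$ changes by at most $1/(8n)$. So the weights remain at least $1/(8n)$ on $T\cup I$, and their sum is at most 2.

By Lemma A.2, the density of $\nu_B$ is at least
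$$e^{-2}(24dn)^{-3d}(8n)^{-d}\,\Gamma.$$
Since $d\le n$ and $8e^2\,24^3\le6^8$, the ratio of the two bounds is at most $(6n)^{8d}\eta^{-d}$. This proves (6).

**Averaging over the data.** Call $\lambda$ *bad* if
$$\sup_t|F_n^\lambda(t)-F^\lambda(t)|>\varepsilon+(3d+1)/n.$$
A draw from $\nu_{B\cap[n]}$ is independent of the $m=n-|B\cap[n]|$ remaining points. If it is bad, the empirical distribution function of those points deviates from $F^\lambda$ by more than $\varepsilon n/m$.

For $m$ i.i.d. points, a deviation larger than $x$ has probability at most $2e^{-2mx^2}$ (Massart, 1990). So the draw is bad with probability at most $2e^{-2n\varepsilon^2}$. Taking expectations in (6) gives
$$\mathbb P(\hat\lambda\text{ is bad})\le2(6n)^{12d}\eta^{-d}e^{-2n\varepsilon^2}.$$
Setting the right side equal to $\delta$ proves the bound. The coverage statement follows from $F_n^{\hat\lambda}(\hat t)\ge1-\alpha$. ∎
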